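# On the Limits of Smoothness in Online Nonconvex Optimization with Single Stochastic Gradient Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

With one stochastic gradient per round, online stochastic gradient descent achieves local regret $\mathcal O(\sqrt{T(1+V_T)})$ on nonconvex objectives with function variation $V_T$. We determine how far higher-order smoothness can improve this rate. We consider Lipschitz objectives that are fixed in advance, have a bounded initial gap, and have Lipschitz derivatives up to order $p$. For a fixed positive noise variance and $V_T=\mathcal O(T)$, the dimension-free minimax local regret is, up to a logarithmic factor,

$$T^{1-\kappa}(1+V_T)^{\kappa},\qquad \kappa=\frac{4q}{7q+1},\quad q=\min\{p,3\}.$$

The benefit of smoothness therefore ends at order three, with the rate $T^{5/11}(1+V_T)^{6/11}$. The lower bound holds for linear-span algorithms under bounded noise in dimension $\mathcal O(T)$, and for all randomized algorithms under isotropic Gaussian noise in dimension $\exp(\mathcal O(\sqrt T))$. The upper bound comes from a momentum method that exploits negative curvature through random restarts and uses no function values. At the cost of one more logarithmic factor, a single algorithm attains all these rates without knowing $p$ or $V_T$.

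## 1 Introduction

In online nonconvex optimization, an agent commits to a point $x_t$ and then receives limited feedback on an objective $f_t$ that changes over time. Since global minimizers are out of reach, performance is often measured by the *local regret*, the sum of squared gradient norms along the trajectory. Guan et al. (2024) studied this measure when each round supplies a single oracle answer. For stochastic gradients, they showed that online stochastic gradient descent (OSGD) has local regret $\mathcal O(\sqrt{T(1+V_T)})$. They also showed that no linear-span algorithm does better when nothing beyond first-order smoothness is assumed.

Many objectives have several bounded derivatives, and offline methods benefit from each of them. With a Lipschitz $p$th derivative, $\widetilde{\mathcal O}(\epsilon^{-3-1/p})$ stochastic gradients suffice to find a point with expected gradient norm at most $\epsilon$ (He, 2024). Such guarantees do not transfer to the online problem. They rely on auxiliary queries where the gradient may be large, whereas an online agent pays for every query. Moreover, the accelerated exact-gradient methods for third-order smoothness compare function values, which our agent cannot observe. This leads to two questions.

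- *Q1: How much can smoothness reduce the local regret on changing objectives under single stochastic gradient feedback, and does the benefit ever end?*
- *Q2: Can one algorithm reach this limit without knowing how smooth the objectives are or how much they change?*

### 1.1 OUR CONTRIBUTIONS

We answer both questions up to logarithmic factors, for every real smoothness order $p\ge1$, under Assumptions 1 and 2 below. The table shows the integer orders at a fixed noise level.

| Smoothness | Guarantee of OSGD | Dimension-free minimax rate, up to logarithms |
|---|---|---|
| $p=1$ | $T^{1/2}(1+V_T)^{1/2}$ | $T^{1/2}(1+V_T)^{1/2}$ |
| $p=2$ | $T^{1/2}(1+V_T)^{1/2}$ | $T^{7/15}(1+V_T)^{8/15}$ |
| $p\ge3$ | $T^{1/2}(1+V_T)^{1/2}$ | $T^{5/11}(1+V_T)^{6/11}$ |

- **Lower bound under light-tailed noise (Theorem 1).** In high dimension, each step along a hidden chain of directions costs, on average, local regret proportional to the noise variance. The variance thus multiplies the length of the chain. This holds even for additive Gaussian noise.
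- **Acceleration under noise and drift (Theorem 2).** We combine a momentum method with a random extrapolation at each restart. In expectation, the extrapolation turns the convexity violations along the trajectory into a decrease of the objective, without having to detect them.
- **Adaptation (Theorem 3).** Randomly timed audits stop a badly tuned run at a rate proportional to its local regret. This removes the need to know $V_T$, $p$, or the higher-order smoothness constants.

### 1.2 RELATED WORK

**Online nonconvex optimization:** Hazan et al. (2017) introduced local regret for window-smoothed objectives, and Guan et al. (2023) studied it under limited feedback. The variation budget is due to Besbes et al. (2015). Unsmoothed stationarity measures were analyzed by Roy et al. (2019), Guan et al. (2024), and Hallak (2026). Roy et al. also use Lipschitz Hessians, with Hessian or multi-point feedback and a second-order regret. We know of no published improvement over OSGD in our setting.

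**Offline optimization under higher-order smoothness:** With exact gradients, the complexity is $\mathcal O(\epsilon^{-7/4})$ for $p=2$ and $\widetilde{\mathcal O}(\epsilon^{-5/3})$ for $p=3$ (Carmon et al., 2017; Li & Lin, 2023). Improving on Carmon et al. (2021), Zhou (2026) proved deterministic lower bounds with these exponents, including saturation at $p=3$. Zhou et al. (2026) and Zhang et al. (2026) treat randomized methods. Our chain in Appendix A.1 is a variant of Zhou's block chain. What is new in Theorem 1 is the passage from such a chain to local regret under light-tailed noise.

With stochastic gradients, Fang et al. (2019), Cutkosky & Mehta (2020), and He (2024) use smoothness to go below the $\epsilon^{-4}$ complexity that is optimal for $p=1$ (Arjevani et al., 2023). All these results concern the output point for a fixed function.

**Techniques:** Our momentum schedule is modeled on OGM-G and its Lyapunov analysis (Kim & Fessler, 2021; Lee et al., 2021). Turning a convexity violation into progress is the idea of Carmon et al. (2017). Randomizing along a line to avoid function values appears in Cutkosky et al. (2023). Likelihood-ratio recursions for hidden directions were used by Simchowitz et al. (2018), and randomly scheduled tests by Auer et al. (2019) and Wei & Luo (2021).

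## 2 PRELIMINARY

The objectives $f_1,\dots,f_T:\mathbb R^d\to\mathbb R$, with $T\ge2$, are fixed before play. We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_\infty$ for its supremum over $\mathbb R^d$. The local regret is

$$\mathfrak R(T):=\sum_{t=1}^T\|\nabla f_t(x_t)\|^2,$$

and $V_T$ denotes an upper bound on the function variation $\sum_{t<T}\|f_{t+1}-f_t\|_\infty$. By rescaling $x$ and $f$, we set the first two Lipschitz constants to one.

**Assumption 1.** *There are $p\ge1$, $H\ge1$, and $M>0$ such that $f_1(0)-\inf f_1\le M$ and, for every $t$:*

- *$f_t$ and $\nabla f_t$ are $1$-Lipschitz;*
- *$\nabla^jf_t$ is $H$-Lipschitz for all integers $2\le j\le p$;*
- *if $p$ is not an integer, $\nabla^{\lceil p\rceil}f_t$ is Hölder continuous with exponent $p-\lfloor p\rfloor$ and constant $H$.*

Guan et al. (2024) require $|f_t|$ to be bounded, while we bound only the initial gap. Our upper bounds therefore cover bounded objectives. Our hard instances grow slowly at infinity, so we do not claim the lower bound for uniformly bounded objectives.

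**Assumption 2.** *After playing $x_t$, the agent observes only a vector $g_t$. Given the past and the agent's own randomness, $\mathbb E[g_t]=\nabla f_t(x_t)$ and $\mathbb E\|g_t-\nabla f_t(x_t)\|^2\le\sigma^2$.*

We take $\sigma\ge1$ throughout. A fixed $\sigma\in(0,1)$ changes only constants, since the upper bounds apply with $\sigma=1$ and the hard instances can be multiplied by $\sigma$. Define

$$q:=\min\{p,3\},\qquad \kappa:=\frac{4q}{7q+1},\qquad \mathcal R_p(V):=T\left(\frac{\sigma^2(1+V)}{T}\right)^{\kappa}.$$

Under Assumption 1, the Taylor polynomial of $f_t$ at $x$ of degree $\lceil q\rceil\le3$ has error at most $H\|y-x\|^{q+1}$ at $y$. Unless stated otherwise, constants $C,c>0$ and the notations $\mathcal O,\Omega$ may depend only on $p$, $H$, and $M$.

## 3 LOWER BOUND ON LOCAL REGRET

An algorithm is *linear-span* if $x_1=0$ and $x_t\in\operatorname{span}\{g_1,\dots,g_{t-1}\}$.

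**Theorem 1.** *Let $p\ge1$ and $\sigma^2(1+V_T)\le T$. In each of the following cases, there are $C^\infty$ objectives satisfying Assumption 1, with variation at most $V_T$, and an oracle satisfying Assumption 2, for which*

$$\mathbb E[\mathfrak R(T)]\ge\Omega\big(\mathcal R_p(V_T)\big).$$

*(a) The algorithm is linear-span and $d\ge CT$. The oracle satisfies $\|g_t\|\le1+\sigma$.*

*(b) The algorithm is an arbitrary randomized algorithm and $d\ge\exp(C\sqrt T)$. The oracle adds independent $\mathcal N(0,\sigma^2I/d)$ noise.*

*Proof Outline of Theorem 1.* The full proof is in Appendix A. We hide a chain of $K\asymp\epsilon^{-(3q+1)/(2q)}$ levels, such that the gradient has norm $\Omega(\epsilon)$ until the last level is reached. We also penalize the component of $x_t$ orthogonal to the chain, which makes it expensive to move along a noisy estimate of a hidden direction.

Let $\theta_k(x_t)\in[0,1]$ measure the alignment of $x_t$ with the levels from $k$ onward. We prove, up to a negligible error, that

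$$\theta_{k+1}(x_t)\le\frac{C}{\sigma^2}\sum_{\tau<t}\big(\|\nabla f(x_\tau)\|^2+\epsilon^2\big)\,\theta_k(x_\tau).$$

Unrolling this recursion shows that $T_0$ rounds cost $\Omega(\min\{T_0\epsilon^2,\sigma^2K\})$. We use $\Theta(1+V_T)$ chains in succession and balance the two terms. $\square$

For a fixed function, the offline guarantee of He (2024) corresponds to a gradient norm of about $T^{-p/(3p+1)}$, whose exponent approaches $-1/3$ as $p$ grows. By Theorem 1, the root mean square gradient norm at the *queried* points is $\Omega(T^{-3/11})$ in the worst case, for every $p$.

## 4 ONLINE NONCONVEX OPTIMIZATION WITH KNOWN PARAMETERS

### 4.1 Algorithm Design

The algorithm takes an accuracy $\epsilon\in(0,1]$ and an integer $N\ge1$. Let $\delta\in(0,1)$ be a small absolute constant, fixed in Appendix B.3, and set

$$m=\left\lceil\frac{\sigma^2}{\delta^2\epsilon^2}\right\rceil,\qquad\eta=\frac Nm,\qquad A_k=\Big(1+\frac km\Big)^2,\qquad a_k=A_k-A_{k-1}.$$

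Within an epoch, the steps shrink for as long as a weighted average of the gradients stays small.

---

**Algorithm 1** Momentum with Randomly Extrapolated Restarts

**Input:** $\epsilon$ and $N$. If $N<1/\delta$, run OSGD from $0$ with stepsize $\epsilon^2/\sigma^2$. Otherwise set $w_1=0$ and repeat the following epoch.

1. For $k=1,2,\dots$:
   - Play $w_k$, observe $g_k$, and let $G_k=A_k^{-1}\sum_{i\le k}a_ig_i$.
   - If $\|G_k\|>\epsilon$ or $k=Nm$, set $n=k$ and go to step 2.
   - Let $w_k^+=w_k-\dfrac{\eta}{A_k}g_k$ and $w_{k+1}=w_k^+-\dfrac{N^2a_{k+1}}{A_{k+1}^2}G_k$.
2. Select at most one index, choosing $k\le n$ with probability $a_k/A_k^2$.
   - If none is selected, let $Y=w_n$.
   - Otherwise let $s=\sqrt{1+A_k^2}$, and let $Y=w_k\pm s(w_n-w_k)$ with probabilities $\frac12(1\pm1/s)$.
3. Start the next epoch from $w_1=Y$.

---

Step 2 is well defined because $\sum_ka_k/A_k^2\le\sum_k(1/A_{k-1}-1/A_k)\le1$.

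### 4.2 Regret Analysis

The restart rests on the following inequality, which holds with equality and no remainder for cubic polynomials.

**Lemma 1.** *Let $f$ be an objective satisfying Assumption 1, let $s\ge1$, and let $Y=w\pm s(u-w)$ with probabilities $\frac12(1\pm1/s)$. Then*

$$\mathbb E f(Y)\le f(u)+(s^2-1)\big(f(u)-f(w)-\langle\nabla f(w),u-w\rangle\big)+2H(s\|u-w\|)^{q+1}.$$

Call $N$ *admissible* if $N=1$ or $H(N^2\epsilon)^q\le\delta\epsilon$. The largest admissible power of two, denoted $N_p(\epsilon)$, satisfies

$$c\,\epsilon^{-(q-1)/(2q)}\le N_p(\epsilon)\le\epsilon^{-1/2}.\tag{1}$$

**Theorem 2.** *Suppose Assumptions 1 and 2 hold. There is an absolute constant $C_0\ge1$ such that, for every $\epsilon\in(0,1]$ and admissible $N$, Algorithm 1 satisfies*

$$\mathbb E[\mathfrak R(T)]\le C_0\left(\epsilon^2T+\frac{\sigma^2\big(1+M+V_T\ln(1+N)\big)}{N\epsilon^2}\right).\tag{2}$$

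*In particular, $\epsilon^2=\min\{1,\mathcal R_p(V_T\ln T)/T\}$ and $N=N_p(\epsilon)$ give, in every dimension,*

$$\mathbb E[\mathfrak R(T)]\le\mathcal O\big(\mathcal R_p(V_T\ln T)\big).$$

Theorems 1 and 2 differ by a factor of at most $\mathcal O((\ln T)^{6/11})$.

*Proof Outline of Theorem 2.* The full proof is in Appendix B. For a fixed convex objective, an epoch that ends with $\|G_n\|>\epsilon$ yields a decrease of order $N^2\epsilon^2$, which pays for the noise. For nonconvex objectives, the same calculation leaves a weighted sum of convexity violations between the points $w_k$ and $w_n$. By Lemma 1, the restart cancels this sum in expectation. To handle drift, we analyze piecewise constant surrogates of the objectives and charge their jumps to $V_T$. $\square$

## 5 ONLINE NONCONVEX OPTIMIZATION WITH UNKNOWN PARAMETERS

### 5.1 Algorithm Design

We try parameter choices in turn and abandon each once its regret appears too large. The difficulty is that $\sum_t\|g_t\|^2$ contains noise of order $\sigma^2T$, far above the regret we need to detect. We therefore pause at random times and replay the current point, in order to compare its gradient norm with a random threshold. The replays count toward the regret.

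---

**Algorithm 2** Parameter Selection by Random Audits

**Input:** $T$ and $\sigma$. For $i=0,1,\dots$, let $\epsilon_i^2=2^iT^{-6/11}$ and $B_i=128C_0T\epsilon_i^2$. If $\epsilon_i>1$, play $0$ in all remaining rounds. Otherwise run the following *trial* for each power of two $N\le T$ in turn.

1. Start a fresh copy of Algorithm 1 with input $(\epsilon_i,N)$.
2. After each of its rounds, draw $\gamma\ge0$ with $\gamma^2$ uniform on $[0,B_i]$.
3. If $\epsilon_0\le\gamma\le1$, pause the copy. Replay its last point for $\lceil16\ln T\rceil$ batches of $\lceil256\sigma^2/\gamma^2\rceil$ rounds.
4. If more than half of the batch means have norm above $\gamma/2$, abort the trial. Otherwise resume the copy.

---

### 5.2 Regret Analysis

**Theorem 3.** *Suppose Assumptions 1 and 2 hold. Algorithm 2, which does not use $p$, $H$, $M$, or $V_T$, satisfies*

$$\mathbb E[\mathfrak R(T)]\le\mathcal O\big(\mathcal R_p(V_T\ln T)\cdot\ln T\big),$$

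*where the constant may also depend on $\sigma$. If $p$ and $H$ are known, trying only $N=N_p(\epsilon_i)$ removes the final factor $\ln T$.*

*Proof Outline of Theorem 3.* The full proof is in Appendix C. Apart from audits disturbed by drift, the probability of aborting after round $t$ is of order $\|\nabla f_t(x_t)\|^2/B_i$. Every trial thus costs $\mathcal O(B_i)$ in expectation, and a well-tuned trial usually survives. The total effect of disturbed audits is within the target rate. $\square$

## 6 CONCLUSION

We characterized, up to a logarithmic factor, the dimension-free minimax local regret under single stochastic gradient feedback for every order of smoothness. The rate improves up to order three and then stays at $T^{5/11}(1+V_T)^{6/11}$. With one more logarithmic factor, it is attainable without knowing the smoothness order or the variation. It remains open whether the logarithms are necessary, and whether Theorem 1(b) holds in polynomial dimension or for uniformly bounded objectives.

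## REFERENCES

- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.
- P. Auer, P. Gajane, and R. Ortner. Adaptively tracking the best bandit arm with an unknown number of distribution changes. *COLT*, 2019.
- O. Besbes, Y. Gur, and A. Zeevi. Non-stationary stochastic optimization. *Oper. Res.*, 2015.
- Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. "Convex until proven guilty": Dimension-free acceleration of gradient descent on non-convex functions. *ICML*, 2017.
- Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points II: First-order methods. *Math. Program.*, 2021.
- A. Cutkosky and H. Mehta. Momentum improves normalized SGD. *ICML*, 2020.
- A. Cutkosky, H. Mehta, and F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. *ICML*, 2023.
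- C. Fang, Z. Lin, and T. Zhang. Sharp analysis for nonconvex SGD escaping from saddle points. *COLT*, 2019.
- Z. Guan, Y. Zhou, and Y. Liang. Online nonconvex optimization with limited instantaneous oracle feedback. *COLT*, 2023.
- Z. Guan, Y. Zhou, and Y. Liang. On the hardness of online nonconvex optimization with single oracle feedback. *ICLR*, 2024.
- N. Hallak. A stationarity-based regret framework for time-varying nonconvex composite optimization. arXiv:2611.27218, 2026.
- E. Hazan, K. Singh, and C. Zhang. Efficient regret minimization in non-convex games. *ICML*, 2017.
- C. He. A stochastic first-order method with multi-extrapolated momentum for highly smooth unconstrained optimization. arXiv:2412.14488, 2024.
- D. Kim and J. Fessler. Optimizing the efficiency of first-order methods for decreasing the gradient of smooth convex functions. *J. Optim. Theory Appl.*, 2021.
- J. Lee, C. Park, and E. Ryu. A geometric structure of acceleration and its role in making gradients small fast. *NeurIPS*, 2021.
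- H. Li and Z. Lin. Restarted nonconvex accelerated gradient descent: No more polylogarithmic factor in the $O(\epsilon^{-7/4})$ complexity. *JMLR*, 2023.
- A. Roy, K. Balasubramanian, S. Ghadimi, and P. Mohapatra. Multi-point bandit algorithms for nonstationary online nonconvex optimization. arXiv:1907.13616, 2019.
- M. Simchowitz, A. El Alaoui, and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.
- C.-Y. Wei and H. Luo. Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach. *COLT*, 2021.
- H. Zhang, W. Wu, F. Zhang, C. Zhang, C. Zheng, C. Fang, H. Li, and Z. Lin. Matching randomized first-order bounds for higher-order smooth nonconvex optimization. arXiv:2610.17074, 2026.
- D. Zhou. Sharp first-order lower bounds for higher-order smooth nonconvex optimization. arXiv:2606.05438, 2026.
- H. Zhou, M. Sugiyama, and T. Suzuki. Finding stationary points under higher-order smoothness: Trapping algorithms and first-order lower bounds. arXiv:2610.02791, 2026.

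## Supplementary Materials

Notation introduced within an appendix is local to it.

## A PROOFS OF SECTION 3

### A.1 A HARD CHAIN

Suppose the coordinates of $\mathbb R^n$ are partitioned into ordered *levels*. We write $y_{<k}$ for $y$ with all levels from $k$ onward set to zero, and $y_{\ge k}=y-y_{<k}$.

**Lemma 2.** *For $r\in(0,1/2]$, there is a $C^\infty$ function $F:\mathbb R^n\to\mathbb R$ with $K\ge3$ levels, where $\frac14r^{-(3q+1)/2}\le K\le n\le3r^{-(3q+1)/2}$, that has the following properties. All constants are independent of $r$.*

1. *$F(0)=0$, $F\ge-C$, and $\langle y,\nabla F(y)\rangle\ge2F(y)-C$.*
2. *On each fixed sublevel set $\{F\le C'\}$, the derivatives of orders $1,\dots,\lfloor p\rfloor+1$ are bounded. If $p\ge3$, this holds for all positive orders. If $p<3$ is not an integer, $\nabla^{\lceil p\rceil}F$ is globally bounded and $(p-\lfloor p\rfloor)$-Hölder.*
3. *$\nabla F(y_{<k})$ is supported on levels at most $k$. For $y$ in a fixed sublevel set, $\|\nabla F(y)-\nabla F(y_{<k})\|\le C\|y_{\ge k}\|$.*
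4. *If $\|y_{\ge K}\|\le r/4$, then $\|\nabla F(y)\|\ge r^q/100$.*

*Proof.* Let $J=\lfloor r^{-(q+1)}\rfloor$, $N=\lfloor r^{-(q-1)/2}\rfloor$, and $n=3JN$. For $w=(w^1,\dots,w^J)$ with $w^j\in\mathbb R^{3N}$, put $b_0=1$ and

$$a_j=\sqrt{3/N}\sum_{i\le N}w^j_i,\qquad b_j=\sqrt{3/N}\sum_{i>2N}w^j_i,$$

$$P(a,b)=\sum_{j=1}^J\Big(-a_jb_{j-1}^2-10b_j^3+\frac{a_j^4+b_j^4}{100}\Big).$$

If $q=3$, let $\psi$ be the identity. If $q<3$, let $\psi$ be a fixed smooth nondecreasing function that equals the identity on $[-1,1]$ and has $\psi'=0$ outside $[-2,2]$. Applying $\psi$ coordinatewise, define $\Phi(a,b)=P(\psi(a),\psi(b))$ and

$$\bar F(w)=\frac12\|w\|^2+\frac{10^5N^2}{2}\sum_{j}\sum_{i<3N}(w^j_{i+1}-w^j_i)^2+\Phi(a,b),\qquad F(y)=r^{q+1}\bar F(y/r).$$

In each block, the first $N$ coordinates form one level, each middle coordinate is its own level, and the last $N$ coordinates form one level. Thus $K=J(N+2)$. Write $F=Q+\Psi$, where $\Psi$ comes from $\Phi$. The quadratic $Q$ is nonnegative, and its Hessian is bounded because $r^{q-1}N^2\le1$. The linear map $w\mapsto\omega:=(a,b)$ has norm $\sqrt3$.

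**Property 1.** We have $\Phi\ge-CJ$ and $\langle\omega,\nabla\Phi\rangle\ge2\Phi-CJ$. For $q=3$, both follow from Young's inequality, since the positive quartic terms dominate the others. For $q<3$, both $|\Phi|$ and $|\langle\omega,\nabla\Phi\rangle|$ are at most $CJ$. Now use $r^{q+1}J\le1$ and $\langle y,\nabla Q\rangle=2Q$.

**Property 2.** On a sublevel set, $Q$ and hence $\nabla Q$ are bounded.

Let $q<3$. Each variable occurs in a bounded number of terms of $\Phi$, so $\|\nabla\Phi\|\le C\sqrt J$ and $\|\nabla^i\Phi\|\le C_i$ for $i\ge2$. Hence $\|\nabla\Psi\|\le C$ and $\|\nabla^i\Psi\|\le C_ir^{q+1-i}$. Interpolating between orders $\lceil p\rceil$ and $\lceil p\rceil+1$ gives the Hölder bound.

Let $q=3$. Since $P\ge\|\omega\|_4^4/200-CJ$, we have $\|\omega\|_4\le C/r$ on a sublevel set. There $\|\nabla^iP\|\le Cr^{i-4}$ for $1\le i\le4$, so $\|\nabla^i\Psi\|\le C$. Higher derivatives vanish.

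**Property 3.** Each term of $\bar F$ involves one level or two consecutive levels. The only term with nonzero gradient at the origin lies on level one. This proves the support claim. Along the segment from $y$ to $y_{<k}$, no $|a_j|$ or $|b_j|$ increases. The Hessian bound above therefore holds on the whole segment.

**Property 4.** The hypothesis gives $|b_J|\le1/2$. Suppose that $\|\nabla\bar F(w)\|\le1/100$, and put $a_{J+1}=0$. We show that

$$|b_j|\le\tfrac12,\ |a_{j+1}|\le1\quad\Longrightarrow\quad|b_{j-1}|\le\tfrac12,\ |a_j|\le1.$$

Backward induction then contradicts $b_0=1$.

Let $\Phi_a,\Phi_b$ be the partial derivatives in $a_j,b_j$, and let $s=(3N)^{-1/2}\sum_iw^j_i$. We have $\Phi_b=-2a_{j+1}b_j-30b_j^2+b_j^3/25$, so $|\Phi_b|\le9$. Projecting the $j$th block of $\nabla\bar F$ on the constant unit vector gives

$$|s+\Phi_a+\Phi_b|\le1/100.$$

On the orthogonal complement of that vector, the path Laplacian has eigenvalues at least $4/(3N)^2$. The vectors defining $a_j$ and $b_j$ have components of norm $\sqrt2$ in this complement. Projecting on it gives

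$$\max\{|a_j-s|,|b_j-s|\}\le4.5\cdot10^{-5}\,(1+|\Phi_a|+|\Phi_b|)\le4.5\cdot10^{-5}\,(20+|s|).$$

Hence $|s|\le0.6$, both differences are at most $0.001$, and $|a_j|\le1$. Then $\Phi_a=-\psi(b_{j-1})^2+a_j^3/25$, and so

$$\psi(b_{j-1})^2\le3|b_j|-30b_j^2+0.06\le0.135<\tfrac14.$$

This gives $|b_{j-1}|\le1/2$. $\square$

### A.2 PROOF OF THEOREM 1

**Step 1: The objectives.** Divide the horizon into $1+\lfloor V_T\rfloor$ phases, each of length at least $T_0=\lfloor T/(1+\lfloor V_T\rfloor)\rfloor$. Set

$$r=c_2(\sigma^2/T_0)^{2/(7q+1)},\qquad\epsilon=r^q.$$

The small constant $c_2$ is chosen in Step 4. Apart from the dimension thresholds, the constants before that step do not depend on it. Since $T_0\ge\sigma^2/2$, we have $r\le2c_2$.

Each phase has its own matrix $U\in\mathbb R^{d\times n}$ with orthonormal columns. Write $y=U^\top x$ and $z=x-Uy$. The objective during that phase is

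$$f(x)=c_1\Big(h(E(x))+\frac{\epsilon}{200}\sqrt{1+\|x\|^2}\Big),\qquad E(x)=F(y)+\tfrac12\|z\|^2.$$

Here $h$ is smooth with $0\le h'\le1$, equals the identity below $C_1$, and is constant above $2C_1$. Using Property 1, we choose $C_1\ge1$ so that $\langle x,\nabla E(x)\rangle\ge0$ whenever $E(x)\ge C_1$.

On $\{E\le2C_1\}$, both $F$ and $\|z\|$ are bounded. Outside this set, $h\circ E$ is constant. By Property 2 and the chain rule, $h\circ E$ is bounded and has the smoothness required by Assumption 1, up to a constant factor. For noninteger $p<3$, the only term needing the Hölder bound is $h'(E)\nabla^{\lceil p\rceil}E$, a product of a bounded Lipschitz function and a bounded Hölder function. For small $c_1\le1$, Assumption 1 therefore holds and each change of phase contributes at most one to the variation.

We claim that

$$\|\nabla f(x)\|\ge c\epsilon\quad\text{whenever}\quad E(x)>C_1\ \text{ or }\ \|y_{\ge K}\|\le r/4.\tag{3}$$

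If $E(x)>C_1$, then $\|x\|\ge c$, because $h\circ E$ is Lipschitz and vanishes at zero. The radial derivative of $h\circ E$ is nonnegative, so that of $f$ is at least $c\epsilon$. If $E(x)\le C_1$, then $h'=1$, and Property 4 gives $\|\nabla f(x)\|\ge c_1\epsilon/200$.

The two cases use the following matrices and noise vectors $\zeta_t$.

- In case (a), the columns of the matrices $U$ are distinct coordinate vectors. The noise is $\sigma$ times a further coordinate vector, used only in round $t$, with a uniformly random sign. Since $n=\mathcal O(\sqrt{T_0})$, this needs $\mathcal O(T)$ coordinates.
- In case (b), the matrices $U$ are independent and uniformly distributed, and the noise is Gaussian.

Fix a phase and number its first $T_0$ rounds from one. Condition on the earlier phases and on the algorithm's random seed.

**Step 2: Approximating the gradient without the later levels.** Write $\nabla f(x)=\lambda(x)\nabla E(x)+\beta(x)x$, where $\lambda=c_1h'(E)\in[0,1]$ and $\beta$ does not depend on $U$. With the convention $0/0=0$, define

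$$\Upsilon(x)=\lambda(x)^2\|\nabla E(x)\|^2\le2\|\nabla f(x)\|^2+\epsilon^2,\qquad\theta_k(x)=\frac{\|y_{\ge k}\|^2}{\|y_{\ge k}\|^2+\|z\|^2}.$$

Let $U_{\le k}$ consist of the columns on levels at most $k$. For $\nu\in[0,1]$, put

$$\mu_k(x,\nu)=\nu\big(U\nabla F(y_{<k})+x-Uy_{<k}\big)+\beta(x)x.$$

By Property 3, this vector depends on $U$ only through $U_{\le k}$, and it lies in the span of $x$ and $U_{\le k}$. For every $x$, there is a $\nu$ such that

$$\|\nabla f(x)-\mu_k(x,\nu)\|^2\le C\,\Upsilon(x)\theta_k(x).\tag{4}$$

Indeed, if $\lambda(x)=0$ or $\theta_k(x)>1/2$, take $\nu=0$. Otherwise take $\nu=\lambda(x)$. By Property 3, the bracket in $\mu_k$ differs from $\nabla E=U\nabla F(y)+z$ by at most $C\|y_{\ge k}\|$. Moreover, $\|y_{\ge k}\|^2\le2\theta_k\|z\|^2\le2\theta_k\|\nabla E\|^2$, which gives (4).

When $\nu\ne0$, the bracket has norm at most $C$. Rounding $\nu$ down to a multiple of $1/d$ therefore changes $\mu_k$ by at most $C/d$.

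**Step 3: The alignment recursion.** We show that, for all $k<K$ and $t\le T_0$,

$$\theta_{k+1}(x_t)\le\frac{C_2}{\sigma^2}\sum_{\tau<t}\Upsilon(x_\tau)\theta_k(x_\tau)+e^{-2K}.\tag{5}$$

This holds surely in case (a), and with probability at least $1/2$ in case (b). For a sequence $(\nu_\tau)$, put

$$\Delta_\tau=\nabla f(x_\tau)-\mu_k(x_\tau,\nu_\tau),\qquad S=\sum_{\tau<t}\|\Delta_\tau\|^2.$$

*Case (a).* Choose $\nu_\tau$ as in (4). By induction, all feedback from earlier phases is supported on the chain and noise coordinates of those phases. Since $g_\tau=\mu_k(x_\tau,\nu_\tau)+\Delta_\tau+\zeta_\tau$, a second induction gives

$$x_t=o+\sum_{\tau<t}\chi_\tau(\Delta_\tau+\zeta_\tau)$$

for some scalars $\chi_\tau$, where $o$ lies in the span of $U_{\le k}$ and those earlier coordinates. The projection of $x_t$ on the levels above $k$ has norm at most $\|\chi\|\sqrt S$. Its projection on the noise coordinates of this phase has norm at least $\|\chi\|(\sigma-\sqrt S)$. Hence $\theta_{k+1}(x_t)\le4S/\sigma^2$ if $S<\sigma^2/4$, and the same bound is trivial otherwise. Now apply (4).

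*Case (b).* Fix $k$, $t$, and a deterministic sequence $\nu_\tau\in\{0,1/d,\dots,1\}$. Let $\mathbb P$ be the true law of $(U,g_1,\dots,g_{t-1})$. Let $\mathbb Q$ be the law obtained by replacing the mean of each $g_\tau$ with $\mu_k(x_\tau,\nu_\tau)$.

Under $\mathbb Q$, given $U_{\le k}$, the remaining $n'\le n$ columns are independent of $x_t$. They form a uniform frame in a space of dimension $d'\ge d/2$. Thus $\theta:=\theta_{k+1}(x_t)$ is conditionally either zero or $\mathrm{Beta}(n'/2,(d'-n')/2)$. Its moments are at most those of a $\chi^2_{n'}/d'$ variable, so $\mathbb E_{\mathbb Q}e^{d\theta/8}\le2^{n/2}$.

Put $X=(d/\sigma^2)\sum_{\tau<t}\langle\Delta_\tau,\zeta_\tau\rangle$ and $Z=dS/(2\sigma^2)$. Then $d\mathbb P/d\mathbb Q=e^{X+Z}$ and $\mathbb E_{\mathbb P}e^{X-Z}=1$. By the Cauchy–Schwarz inequality,

$$\mathbb E_{\mathbb P}\,e^{d\theta/16-Z}\le\big(\mathbb E_{\mathbb P}\,e^{d\theta/8-X-Z}\big)^{1/2}\big(\mathbb E_{\mathbb P}\,e^{X-Z}\big)^{1/2}\le2^{n/4}.$$

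Apply Markov's inequality and a union bound over the at most $KT_0(d+1)^{T_0}$ choices of $k$, $t$, and $(\nu_\tau)$. With probability at least $1/2$, all choices satisfy

$$\theta_{k+1}(x_t)\le8S/\sigma^2+C(n+T\ln d)/d.$$

On this event we may use the rounded values from Step 2, even though they depend on the trajectory. Since $K\le n=\mathcal O(\sqrt T)$, the dimension assumption makes the additive and rounding errors total at most $e^{-2K}$. This proves (5).

**Step 4: The regret.** Suppose that (5) holds and that the regret of these $T_0$ rounds is at most $T_0\epsilon^2$. For small $c_2$,

$$u:=\frac{C_2}{\sigma^2}\sum_{\tau\le T_0}\Upsilon(x_\tau)\le\frac{3C_2T_0\epsilon^2}{\sigma^2}=3C_2c_2^{(7q+1)/2}r^{-(3q+1)/2}\le\frac{K-1}{e^2}.$$

Unroll (5), starting from $\theta_1\le1$. The resulting sums run over strictly ordered times, so

$$\theta_K(x_t)\le\frac{u^{K-1}}{(K-1)!}+e^{-2K}e^u\le2e^{-(K-1)}.$$

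If $E(x_t)\le C_1$, then $\|z\|\le C$, and hence $\|y_{\ge K}\|^2\le Ce^{-K}$. Since $K\ge r^{-2}/4$, this is at most $r^2/16$ for small $c_2$. By (3), every round then costs at least $c^2\epsilon^2$.

Each phase thus has expected regret $\Omega(T_0\epsilon^2)$, and the total is $\Omega(T\epsilon^2)=\Omega(\mathcal R_p(V_T))$. In case (b), some fixed choice of the matrices attains at least this average. $\square$

## B PROOFS OF SECTION 4

Until the final tuning step, all constants in this appendix are absolute.

### B.1 PROOF OF LEMMA 1

Write $Y=w+\tau(u-w)$, so that $\mathbb E\tau=1$ and $\mathbb E\tau^2=\mathbb E\tau^3=s^2$. Every polynomial $h$ of degree at most three therefore satisfies

$$\mathbb Eh(\tau)=h(1)+(s^2-1)\big(h(1)-h(0)-h'(0)\big).$$

Apply this to the Taylor polynomial at zero of $\tau\mapsto f(w+\tau(u-w))$. The remainder $R$ has $R(0)=R'(0)=0$, so it contributes $\mathbb ER(\tau)-s^2R(1)$. This is at most $H(s^{q+1}+s^2)\|u-w\|^{q+1}\le2H(s\|u-w\|)^{q+1}$. $\square$

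### B.2 SUPPORTING LEMMAS

The first lemma is a Landau–Kolmogorov inequality.

**Lemma 3.** *If $h$ is the difference of two objectives, then*

$$\|\nabla h\|_\infty\le CH^{1/(q+1)}\|h\|_\infty^{q/(q+1)}\qquad\text{and}\qquad\|\nabla h\|_\infty^2\le C\|h\|_\infty.$$

*Proof.* Restrict $h$ to a line with unit speed. The formula

$$h'(0)\approx\frac{8(h(\rho)-h(-\rho))-(h(2\rho)-h(-2\rho))}{12\rho}$$

is exact for cubics. Hence $|h'(0)|\le C(\|h\|_\infty/\rho+H\rho^q)$, and optimizing $\rho$ gives the first bound. The second is the case $q=H=1$, which always applies. $\square$

Consider one epoch of Algorithm 1, and set

$$r=N^2\epsilon,\qquad\ell=2\ln(1+N),\qquad\alpha_k=\frac{a_k}{A_k},\qquad S_k=A_kG_k,\qquad z_k=w_k-\frac{N^2S_{k-1}}{A_k^2},$$

with $S_0=0$ and $w_0^+=w_1$. The stopping rule gives $\|S_k\|\le\epsilon A_k$ for $k<n$. For $k\le Nm$, and with sums over this range, direct calculation gives

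$$\frac1{m+k}\le\alpha_k\le\frac2{m+k},\quad\sum_k\alpha_k\le\ell,\quad\sum_k\alpha_k^2\le\frac4m,\quad\sum_k\frac1{A_k}\le m,\quad\eta(m+k)\le2N^2.\tag{6}$$

**Lemma 4.** *On every sample path, for $1\le k\le n$,*

$$\|w_{k-1}^+-w_k\|\le\frac{r\alpha_k}{A_k},\qquad\|w_k-w_n\|\le\frac{9r}{A_k},\qquad\|z_k-w_n\|\le\frac{10r}{A_k}.\tag{7}$$

*Moreover,*

$$\sum_{k\le n}a_k\langle g_k,z_k-w_n\rangle\le-\frac{\epsilon r}2+N\epsilon^2+2\eta\epsilon^2n+2N^2\sum_{k\le n}\alpha_k^2\|g_k\|^2.\tag{8}$$

*Proof.* The first bound in (7) follows from the update. The momentum steps after $w_k$ thus have total length at most $r\sum_{i>k}a_i/A_i^2\le r/A_k$.

For the gradient steps, use the decreasing weights $b_i=1/(a_iA_i)$. Summation by parts gives

$$\Big\|\sum_{i=k}^{n-1}\frac{g_i}{A_i}\Big\|=\Big\|\sum_{i=k}^{n-1}b_i(S_i-S_{i-1})\Big\|\le\epsilon\Big(\frac2{a_k}+\sum_{i\ge k}\frac1{A_i}\Big)\le\frac{4\epsilon(m+k)}{A_k}.$$

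After multiplication by $\eta$, this is at most $8r/A_k$. Together with $\|z_k-w_k\|\le r/A_k$, this proves (7).

For (8), summation by parts gives the two identities

$$\sum_{k\le n}a_k\langle g_k,w_k-w_n\rangle=\sum_{k<n}\Big(\eta\langle G_k,g_k\rangle+\frac{N^2a_{k+1}}{A_kA_{k+1}^2}\|S_k\|^2\Big),$$

$$\sum_{k\le n}a_k\langle g_k,z_k-w_k\rangle=\frac{N^2}2\Big(-\|G_n\|^2-\sum_{k<n}(A_k^{-2}-A_{k+1}^{-2})\|S_k\|^2+\sum_{k\le n}\alpha_k^2\|g_k\|^2\Big).$$

When we add them, the terms in $\|S_k\|^2$ have a nonpositive total, because $A_k^{-2}-A_{k+1}^{-2}\ge2a_{k+1}/(A_kA_{k+1}^2)$. Next,

$$2\langle G_k,g_k\rangle=b_k(\|S_k\|^2-\|S_{k-1}\|^2)+\alpha_k\|g_k\|^2.$$

Since $b_k$ decreases and $\|S_k\|\le\epsilon A_k$ for $k<n$,

$$\sum_{k<n}b_k(\|S_k\|^2-\|S_{k-1}\|^2)\le\epsilon^2\Big(b_1+\sum_{k<n}b_k(A_k^2-A_{k-1}^2)\Big)\le\epsilon^2(m+2n).$$

Finally, either $\|G_n\|>\epsilon$ or $\eta n=N^2$. In both cases $-N^2\|G_n\|^2\le-\epsilon r+\eta\epsilon^2n$. Combining these bounds with $\eta m=N$ and $\eta\le2N^2\alpha_k$ gives (8). $\square$

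### B.3 PROOF OF THEOREM 2

If $N<1/\delta$, the algorithm is OSGD with stepsize $\eta'=\epsilon^2/\sigma^2\le1$. Telescoping its descent inequality gives $\mathbb E[\mathfrak R(T)]\le2(M+V_T)/\eta'+\eta'\sigma^2T$, which implies (2).

Now let $N\ge1/\delta$. Admissibility gives $Hr^q\le\delta\epsilon$, and in particular $r\le1$. For $t>T$, set $f_t=f_T$ and supply exact gradients, so that the last epoch is completed.

**Step 1: Piecewise constant surrogates.** Define $\rho$ by $H\rho^q=\delta\epsilon/\ell$, so that $r/\rho\le\ell$. Let $\phi_1=f_1$. Put $\phi_{t+1}=\phi_t$ if $\|f_{t+1}-\phi_t\|_\infty\le H\rho^{q+1}$, and $\phi_{t+1}=f_{t+1}$ otherwise. This sequence has variation at most $V_T$, and each of its nonzero jumps exceeds $H\rho^{q+1}$. By Lemma 3,

$$\|\nabla f_t-\nabla\phi_t\|_\infty\le\frac{C\delta\epsilon}\ell\le\epsilon,\qquad r\|\nabla\phi_{t+1}-\nabla\phi_t\|_\infty\le C\ell\|\phi_{t+1}-\phi_t\|_\infty,\tag{9}$$

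provided $\delta$ is small.

Fix an epoch, condition on its past, and index the surrogates by the rounds of the epoch. Thus $\phi_{n+1}$ belongs to the first round of the next epoch. Write

$$\nabla_k=\nabla\phi_k(w_k),\qquad g_k=\nabla_k+e_k+\xi_k,$$

where $\xi_k$ is the oracle noise and $\|e_k\|\le C\delta\epsilon/\ell$. Also put

$$\mathcal G=\sum_{k\le n}\|\nabla_k\|^2,\qquad v=\sum_{k\le n}\|\phi_{k+1}-\phi_k\|_\infty,\qquad D_k(x)=\phi_k(x)-\phi_k(w_k)-\langle\nabla_k,x-w_k\rangle.$$

**Step 2: A pathwise inequality.** Let $\bar\phi_k=\phi_k-\phi_k(w_n)$. The definitions of $D_k$ and $z_k$ give

$$A_k\bar\phi_k(w_k)=A_{k-1}\bar\phi_k(w_{k-1}^+)+a_k\langle\nabla_k,z_k-w_n\rangle-A_{k-1}D_k(w_{k-1}^+)-a_kD_k(w_n).$$

By smoothness and (7), $-A_{k-1}D_k(w_{k-1}^+)\le r^2\alpha_k^2/2$. For $k<n$, (7) also gives $\|w_k^+-w_n\|\le10r/A_k$. Smoothness and (9) then yield

$$A_k\bar\phi_{k+1}(w_k^+)\le A_k\bar\phi_k(w_k)-\eta\langle\nabla_k,g_k\rangle+\frac{\eta^2\|g_k\|^2}{2A_k}+C\ell\|\phi_{k+1}-\phi_k\|_\infty.$$

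Telescoping, with $A_0=1$ and $\bar\phi_n(w_n)=0$, we obtain

$$\begin{aligned}\phi_1(w_n)+\sum_{k\le n}a_kD_k(w_n)\le{}&\phi_1(w_1)-\eta\sum_{k<n}\langle\nabla_k,g_k\rangle+\sum_{k\le n}a_k\langle\nabla_k,z_k-w_n\rangle\\&+\sum_{k\le n}\frac{\eta^2\|g_k\|^2}{2A_k}+\frac{2r^2}m+C\ell v.\end{aligned}\tag{10}$$

**Step 3: The restart.** If index $k$ is selected, then $s^2-1=A_k^2$ and $s\|w_n-w_k\|\le13r$. Apply Lemma 1 to $\phi_k$. Replacing $\phi_k(Y)$ by $\phi_{n+1}(Y)$ and $\phi_k(w_n)$ by $\phi_1(w_n)$ costs at most $v$ in total. Averaging with the probabilities $a_k/A_k^2$ gives

$$\mathbb E[\phi_{n+1}(Y)\mid g_1,\dots,g_n]\le\phi_1(w_n)+\sum_{k\le n}a_kD_k(w_n)+v+C\delta\epsilon r.\tag{11}$$

The first two terms on the right are exactly the left side of (10).

**Step 4: The stochastic terms.** The event $\{k\le n\}$ is determined before $g_k$ is drawn, and the conditional second moment of $g_k$ is at most $2\sigma^2$. By (6),

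$$\mathbb E\sum_{k\le n}\Big(\frac{\eta^2}{2A_k}+2N^2\alpha_k^2\Big)\|g_k\|^2\le\frac{17\sigma^2N^2}m\le17\delta^2\epsilon r.\tag{12}$$

Doob's inequality, applied to the martingale stopped at $n$, gives

$$\mathbb E\Big|\sum_{k<n}\langle\nabla_k,\xi_k\rangle\Big|\le2\sigma\sqrt{\mathbb E\mathcal G}\le\tfrac14\mathbb E\mathcal G+4\sigma^2.$$

Also $|\langle\nabla_k,e_k\rangle|\le\|\nabla_k\|^2/4+\epsilon^2$ and $\|\nabla_n\|\le1\le\sigma$. Therefore

$$\mathbb E\sum_{k<n}\langle\nabla_k,g_k\rangle\ge\tfrac12\mathbb E\mathcal G-\epsilon^2\mathbb En-5\sigma^2.\tag{13}$$

To use (8), we must replace $\nabla_k$ by $g_k$ in $\sum_ka_k\langle\nabla_k,z_k-w_n\rangle$. By (6) and (7), the bias contributes at most $10r\ell\max_k\|e_k\|\le C\delta\epsilon r$.

The noise requires care, because $w_n$ depends on it. Split the indices into blocks $I_j=\{k:2^jm<m+k\le2^{j+1}m\}$ for $j\ge0$, with first elements $k_j$. For $k\in I_j$ with $k\le n$, write

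$$z_k-w_n=(z_k-w_{k_j})+(w_{k_j}-w_n).$$

The first part is determined before $g_k$ is drawn, so it contributes zero in expectation. The second part is the same throughout the block and has norm at most $9r4^{-j}$. Since $|I_j|=2^jm$ and $a_k\le2^{j+2}/m$ on $I_j$,

$$\Big|\mathbb E\sum_{k\le n}a_k\langle\xi_k,z_k-w_n\rangle\Big|\le\sum_{j\ge0}9r4^{-j}\sigma\Big(\sum_{k\in I_j}a_k^2\Big)^{1/2}\le\frac{Cr\sigma}{\sqrt m}\le C\delta\epsilon r.\tag{14}$$

**Step 5: Summation.** Each of $N\epsilon^2$, $r^2/m$, and $\eta\sigma^2$ is at most $\delta\epsilon r$. Combining (8) with (10)–(14) gives

$$\mathbb E\phi_{n+1}(Y)\le\phi_1(w_1)-\frac\eta2\mathbb E\mathcal G+3\eta\epsilon^2\mathbb En+C\ell\,\mathbb Ev+\Big(C\delta-\frac12\Big)\epsilon r.$$

Fix $\delta$ so that (9) holds and the last term is nonpositive. Sum over the epochs that start by round $T$. Their total length is at most $T+Nm$, and the total decrease of the surrogate values is at most $M+V_T$. Using (9) to return to the true gradients, we get

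$$\mathbb E[\mathfrak R(T)]\le C\Big(\epsilon^2(T+Nm)+\frac{M+\ell V_T}\eta\Big).$$

Since $\epsilon^2Nm=\epsilon r/\eta\le1/\eta$ and $1/\eta\le C\sigma^2/(N\epsilon^2)$, this proves (2).

For $T^{-3/11}\le\epsilon\le1$ and $N=N_p(\epsilon)$, (1) and (2) give

$$\mathbb E[\mathfrak R(T)]\le C_0\epsilon^2T+C\sigma^2(1+V_T\ln T)\,\epsilon^{-(3q+1)/(2q)},\tag{15}$$

where $C$ now depends on $p$, $H$, and $M$. The stated choice of $\epsilon$ lies in this range, and it balances the two terms if $\epsilon<1$. If $\epsilon=1$, the bound $\mathfrak R(T)\le T$ suffices. $\square$

## C PROOFS OF SECTION 5

### C.1 PROOF OF THEOREM 3

Constants may now depend on $\sigma$. Put

$$\bar V=1+V_T\ln T,\qquad\epsilon_*=(\bar V/T)^{\kappa/2},\qquad R_*=T\epsilon_*^2=\bar V\epsilon_*^{-(3q+1)/(2q)}.$$

We may assume $\bar V\le T$, since $\mathfrak R(T)\le T$. Then $\epsilon_0\le\epsilon_*\le1$ and $R_*\ge T^{5/11}\bar V^{6/11}$. Extend the objectives past round $T$ as before, so that the last audit is completed. Call $t\le T$ a *base round* if it is played by a copy of Algorithm 1, and write $\nabla_t=\nabla f_t(x_t)$.

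**Step 1: Few audits are disturbed by drift.** An audit with threshold $\gamma$ lasts $n_\gamma\le C\gamma^{-2}\ln T$ rounds. Let

$$\omega_{t,\gamma}=\max_{t\le s\le t+n_\gamma}\|\nabla f_s-\nabla f_t\|_\infty.$$

Call $(t,\gamma)$ *stable* if $\epsilon_*\le\gamma\le1$ and $\omega_{t,\gamma}\le\gamma/8$. Let $\beta_t$ be the Lebesgue measure of the values $\gamma^2\in[0,1]$ for which $(t,\gamma)$ is not stable.

By Lemma 3, $\omega_{t,\gamma}>\gamma/8$ requires variation at least $c\gamma^{(q+1)/q}$ within the window. Each change of objective lies in at most $n_\gamma$ windows. Since $(q+1)/q\le(3q+1)/(2q)$,

$$\sum_{t\le T}\beta_t\le T\epsilon_*^2+CV_T\int_{\epsilon_*^2}^1n_\gamma\gamma^{-(q+1)/q}\,d(\gamma^2)\le R_*+C\bar V\epsilon_*^{-(q+1)/q}\le CR_*.\tag{16}$$

**Step 2: The probability of aborting.** Given the past, the noise in a batch mean exceeds $\gamma/8$ in norm with probability at most $1/4$, by Chebyshev's inequality. By the Azuma–Hoeffding inequality, this happens in at least half of the batches with probability at most $T^{-2}$. Outside that event, a stable audit aborts if $\|\nabla_t\|\ge\gamma$ and does not abort if $\|\nabla_t\|\le\gamma/4$.

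Let $\pi_t$ be the conditional probability of aborting after base round $t$ in a trial with budget $B$. It follows that

$$\frac{\|\nabla_t\|^2-\beta_t}{2B}\le\pi_t\le\frac{16\|\nabla_t\|^2+\beta_t+T^{-2}}B.\tag{17}$$

**Step 3: The cost of all trials.** Let $\mathcal B$ be the sum of the budgets of the trials that are started. A trial aborts at most once, so the expected sum of $\pi_t$ over its base rounds is at most one. By (16) and (17), all base rounds together have expected regret at most $2\,\mathbb E\mathcal B+CR_*$.

The audit after base round $t$ has conditional expected regret at most

$$\frac2{B_0}\int_{\epsilon_0^2}^1n_\gamma\big(\|\nabla_t\|^2+\omega_{t,\gamma}^2\big)\,d(\gamma^2).$$

The coefficient of $\|\nabla_t\|^2$ is at most $C(\ln T)^2/B_0\le C$. For the other term, $\omega_{t,\gamma}\le2$ and the second bound of Lemma 3 give

$$\sum_{t\le T}\omega_{t,\gamma}^2\le C\min\{T,V_Tn_\gamma\}\le C\sqrt{TV_Tn_\gamma}.$$

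Its total contribution is therefore at most

$$\frac{C\sqrt{TV_T}\,(\ln T)^{3/2}}{B_0\epsilon_0}\le CT^{7/22}\sqrt{V_T}\,(\ln T)^{3/2}\le CR_*.$$

If the algorithm reaches $\epsilon_i>1$, the remaining rounds cost at most $T\le B_i$. We count them as one more trial, which never aborts. In total,

$$\mathbb E[\mathfrak R(T)]\le C(\mathbb E\mathcal B+R_*).\tag{18}$$

**Step 4: A well-tuned trial survives.** Consider a trial with $\epsilon_*\le\epsilon_i\le1$ and $N=N_p(\epsilon_i)$, and condition on its past. Imagine running it to the horizon without aborting, which can only increase its base regret.

The audit lengths depend only on the thresholds $\gamma$. Given these thresholds, the copy of Algorithm 1 faces a fixed subsequence of the objectives, with variation at most $V_T$ and initial gap at most $M+2V_T$. By (1) and (2), as in (15), its expected regret is at most $C_0T\epsilon_i^2+CR_*$. By (16) and (17), the actual trial aborts with probability at most

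$$\frac{16C_0T\epsilon_i^2+CR_*}{B_i}=\frac18+\frac{CR_*}{B_i}.$$

Let $i_*$ be the first index for which $\epsilon_i\ge\epsilon_*$ and this bound is at most $1/4$. Then $B_{i_*}\le CR_*$, and index $i_*+j$ is reached with probability at most $4^{-j}$. Each index has at most $1+\log_2T$ trials, so

$$\mathbb E\mathcal B\le(1+\log_2T)\Big(\sum_{i\le i_*}B_i+\sum_{j\ge1}4^{-j}2^jB_{i_*}\Big)\le CR_*\ln T.$$

Substituting into (18) proves the first claim. If $p$ and $H$ are known, each index has only one trial, and the factor $1+\log_2T$ disappears. $\square$
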